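\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\Neg}{Neg}
\DeclareMathOperator{\Def}{Def}
\DeclareMathOperator{\nand}{\textsf{NAND}}
\DeclareMathOperator{\var}{\mathsf{var}}
\DeclareMathOperator{\dom}{\mathsf{dom}}
\DeclareMathOperator{\out}{\mathsf{out}}
\DeclareMathOperator{\inst}{\mathsf{inst}}
\newcommand{\LDQ}{\mbox{LD-Q$(D)$}}

\title{Negation Does Not Always Cure the Achilles' Heel of Term-Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Janota showed that term-resolution needs $2^k$ leaves to prove a quantified
Boolean formula (QBF) if all models of its matrix have at least $k$ universal
literals, and that refuting the negation of the formula can avoid this cost.
This paper extends the lower bound to refutations of the negation, for matrices
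that we call \emph{spread}. In such a matrix each clause has at most one
universal literal, and the purely existential clauses define an error-correcting
code that determines the existential variables of the other clauses. If the code
has relative distance at least $4/9$, then Q-resolution, long-distance
Q-resolution and the expansion calculus IRM-calc all need $2^{k-4}$ steps. For
any fixed positive distance they need $2^{\Omega(k)}$ steps, and on spread
$\forall\exists$ formulas their proof sizes are polynomially related to that of
term-resolution. Every QBF in prenex CNF has a spread form of linear size with
the same $k$ and essentially the same term-resolution proofs. We also answer a
question of Janota in the negative: there are circuits with $k$ inputs and
$O(k)$ gates whose negated definitions have QU-resolution refutations of size
$O(k)$, while the smallest Q-resolution refutations have size $\Theta(k2^k)$.
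\end{abstract}

\section{Introduction}\label{sec:introduction}

Proof complexity began as an approach to the question NP vs.\ co-NP~\cite{CR79},
and it has since become a way of understanding solvers. When the runs of a
solver correspond to proofs in some calculus, a lower bound for the calculus
limits the solver regardless of its heuristics. For \emph{quantified Boolean
formulas} in prenex conjunctive normal form (QCNF), search-based solvers
correspond to \emph{Q-resolution}~\cite{KKF95} on false formulas and to
\emph{term-resolution}~\cite{GNT06} on true ones.

A term-resolution proof starts from models of the matrix, and this is a
weakness. Extending an example from~\cite{JGM13}, Janota~\cite{Jan17} proved
that a proof has at least $2^k$ leaves if all models contain at least $k$
universal literals. He proposed to refute the negation of the formula by
Q-resolution instead, and showed that this \emph{negation-refutation}
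p-simulates term-resolution and can be exponentially shorter. He also observed
that the negated definition of a Boolean circuit has a linear refutation in
\emph{QU-resolution}~\cite{VG12}, which may resolve on universal variables.
Whether Q-resolution suffices for this was left open.

Several lower bound techniques for QBF have been developed since. The size-cost
theorem~\cite{BBH19} and the characterisation by decision lists~\cite{BBMP23}
apply to QU-resolution, so they cannot show that definitions are hard. Closer to
this paper is the \emph{weight} of Beyersdorff and Blinkhorn~\cite{BB17}, which
counts responses of a winning strategy and bounds the size of Q-resolution and
IR-calc refutations. It does not cover the calculi that merge literals, namely
long-distance Q-resolution~\cite{BJ12} and IRM-calc~\cite{BCJ19}. Peitl,
Slivovsky and Szeider~\cite{PSS19b} give semantic lower bounds for fragments of
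long-distance Q-resolution. Separations of QU-resolution from Q-resolution and
from the merging calculi are known for specially crafted
formulas~\cite{VG12,BWJ14,BCJ19,SB23}.

This paper carries the $2^k$ bound over to negation-refutation, even when the
refutation may use long-distance Q-resolution or IRM-calc. Some additional
hypothesis is unavoidable because of Janota's separation. Ours is that the
matrix is \emph{$\delta$-spread} (Definition~\ref{def:spread}): clauses have at
most one universal literal, and the purely existential clauses define a code of
relative distance $\delta$ that determines the existential variables of the
remaining clauses. The main result, Theorem~\ref{thm:main}, converts a
negation-refutation with $s$ steps into a term-resolution proof of the same
matrix under the prefix that puts all universal variables first. For fixed
$\delta$ this proof has polynomial size, and for $\delta\ge4/9$ it has at most
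$16s$ leaves. Hence $s\ge2^{k-4}$ for $\delta\ge 4/9$, whatever the original
prefix is. For spread $\forall\exists$ formulas we obtain a converse to Janota's
simulation, so that \emph{every} superpolynomial lower bound for term-resolution
on them holds for the stronger calculi too.

Subsequently, the paper shows that any QCNF can be made $4/9$-spread at linear
cost, without changing $k$ and with little effect on its term-resolution proofs.
Finally, it settles the question about definitions. For certain circuits of
linear size, Q-resolution and long-distance Q-resolution are no better, up to a
constant factor, than going through the truth table. These bounds hold for every
order of the gates and every placement of the variables introduced by the
negation.

The proof borrows two ideas. Representing merged literals by annotations comes
from the simulation of long-distance Q-resolution by IRM-calc~\cite{BCJ19}.
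Exchanging pieces of paths whose outputs lie in a code is a classical argument
for branching programs with restricted reading~\cite{Oko91,Juk12}. Here it is
applied to proofs on which no regularity condition is imposed.

\section{Preliminaries}\label{sec:preliminaries}

Clauses and terms are treated as sets of literals, and $\bar l$ is the
complement of a literal $l$. Terms contain no complementary literals. A term is
a \emph{model} of a CNF if it shares a literal with every clause; it need not
mention all the variables.

Throughout, $\Phi=P.\,\phi$ is a closed QCNF. The matrix $\phi$ is nonempty, has
no tautological clauses, and mentions every variable of the prefix $P$. We write
$X$ for the universal and $Y$ for the existential variables of $\Phi$, and we
speak of $X$-literals and $Y$-literals. The length of $\Phi$ is denoted
by~$|\Phi|$.

An \emph{annotation} is a partial function from $Y$ to $\{0,1,*\}$. The
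\emph{completion} $\alpha\circ\beta$ agrees with $\alpha$ on $\dom\alpha$ and
with $\beta$ elsewhere; this operation is associative. We write $\alpha|_C$ for
the restriction of $\alpha$ to the variables of a clause $C$. We say that
$\beta$ is a \emph{blur} of $\alpha$ if the two have the same domain and
$\beta(y)\in\{\alpha(y),*\}$ for each $y$ in it. An annotation \emph{satisfies}
a $Y$-literal $l$ if it gives $\var(l)$ the Boolean value that makes $l$ true.
It \emph{allows} $l$ if it satisfies $l$ or gives $\var(l)$ the value~$*$. It
satisfies a clause if it satisfies one of the clause's $Y$-literals.

\subsection{Term-Resolution and Negation}

A \emph{term-resolution} proof of $\Phi$ derives the empty term from models of
$\phi$, called its \emph{leaves}, by two rules. \emph{Reduction} removes a
$Y$-literal from a term that has no $X$-literal to the right of it in the
prefix. \emph{Resolution} derives $T_1\land T_2$ from reduced terms $T_1\land x$
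and $T_2\land\bar x$ with $x\in X$, provided that the result has no
complementary literals.

The negation $\Neg(\Phi)$ has a fresh variable $n_C$ for each $C\in\phi$, which
we call a \emph{selector}. Its matrix consists of the clauses
\[
 \bar l\lor n_C\quad(l\in C\in\phi)
 \qquad\text{and}\qquad
 L=\bigvee_{C\in\phi}\bar n_C .
\]
Its prefix is obtained by inverting the quantifiers of $P$ and inserting each
$\exists n_C$ somewhere to the right of all variables of $C$. Thus $Y$ is
universal in $\Neg(\Phi)$, whereas $X$ and the selectors are existential.
Janota uses the leftmost positions for the selectors. Our lower bounds hold for
any positions.

\begin{theorem}[Janota~\cite{Jan17}]\label{thm:janota}
Let $\Phi$ be a true QCNF.
\begin{enumerate}
\item If all models of $\phi$ have at least $k$ universal literals, then every
term-resolution proof of $\Phi$ has at least $2^k$ leaves.
\item A term-resolution proof of $\Phi$ can be translated in polynomial time
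into a Q-resolution refutation of $\Neg(\Phi)$.
\end{enumerate}
\end{theorem}

\subsection{Calculi for Refuting the Negation}

We state the rules directly for $\Neg(\Phi)$. Let $D$ be a set of pairs $(y,v)$,
where $y\in Y$ and $v$ is an existential variable of $\Neg(\Phi)$ to the right
of~$y$. The calculus \LDQ~\cite{PSS19a} derives clauses from the matrix by two
rules.
\begin{itemize}
\item \emph{Reduction} removes one or both literals on $y\in Y$ from a clause
that contains no variable $v$ with $(y,v)\in D$.
\item \emph{Resolution} derives $K_1\lor K_2$ from $K_1\lor v$ and
$K_2\lor\bar v$, where $v$ is existential. Whenever $l\in K_1$ and
$\bar l\in K_2$, it is required that $\var(l)\in Y$ and $(\var(l),v)\notin D$.
\end{itemize}
If $D$ contains all possible pairs, this is \emph{long-distance Q-resolution}.
Forbidding tautologies in addition gives \emph{Q-resolution}, and
\emph{QU-resolution} is Q-resolution with pivots from $Y$ permitted.

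We call $D$ \emph{admissible} if $(y,n_C)\in D$ whenever $y\in Y$ occurs in $C$.
The set of all pairs is admissible. If each variable of $Y$ occurs in $\phi$ in
both polarities, then so are the relations computed by the reflexive
resolution-path scheme~\cite{SS16} and the pure-path scheme~\cite{CP26}. Indeed,
for $l\in C$ and $\bar l\in C'$, the clause $\bar l\lor n_C$ connects $\bar l$
to $n_C$, and the clauses $l\lor n_{C'}$ and $L$ connect $l$ to $\bar n_C$.

In \emph{IRM-calc}~\cite{BCJ19}, clauses consist of existential literals. Each
literal carries an annotation, always restricted to the variables on its left.
Let $\inst(\xi,K)$ be the result of replacing every annotation $\alpha$ in $K$
by $\alpha\circ\xi$.
\begin{itemize}
\item An \emph{axiom} consists of the existential literals of a matrix clause,
annotated by the assignment that falsifies its $Y$-literals.
\item \emph{Instantiation} derives $\inst(\xi,K)$ from $K$, for Boolean $\xi$.
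\item \emph{Resolution} derives $\inst(\sigma,K_1)\lor\inst(\xi,K_2)$ from
$K_1\lor v^{\tau\cup\xi}$ and $K_2\lor\bar v^{\tau\cup\sigma}$, where
$\tau,\xi,\sigma$ have disjoint domains and $\tau$ is Boolean.
\item \emph{Merging} replaces two copies of a literal whose annotations have the
same domain by one copy, which has $*$ wherever the two annotations differ.
\end{itemize}
IRM-calc p-simulates long-distance Q-resolution and IR-calc~\cite{BCJ19}.

\subsection{Proof Complexity}

Proofs are directed acyclic graphs in which every node has a path to the root.
The \emph{size} of a proof is the number of its inference steps. In this paper,
a \emph{negation-refutation} of $\Phi$ is a refutation of $\Neg(\Phi)$ either in
\LDQ\ for some admissible $D$ or in IRM-calc. This includes Janota's
Q-resolution refutations. It does not include QU-resolution.

We will use the Plotkin bound~\cite{Plo60} in the following form. If $\nu$
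binary words have pairwise distance at least $d$ and all agree outside a set of
at most $\ell<2d$ positions, then
\begin{equation}\label{eq:plotkin}
 \nu\le\frac{2d}{2d-\ell}.
\end{equation}
This follows from $\binom{\nu}{2}d\le\ell\nu^2/4$, as each position separates at
most $\nu^2/4$ pairs.

\section{The Heel Under Negation}\label{sec:heel}

This section describes a class of formulas on which negation gives at most a
polynomial advantage over enumerating models. Call a clause of $\phi$
\emph{pure} if it has no $X$-literal, and \emph{mixed} otherwise. Let $\psi$ be
the set of pure clauses, and let $I$ be the set of variables of $Y$ that occur
in mixed clauses.

\begin{definition}\label{def:spread}
Let $0<\delta\le1$. The matrix $\phi$ is \emph{$\delta$-spread} if
\begin{enumerate}
\item each mixed clause $C$ has exactly one $X$-literal, denoted $u_C$, and
\item there is a set $Z\subseteq Y$ with $\delta|Z|>1$ such that any two
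complete assignments to $Y$ that satisfy $\psi$ either differ on at least
$\delta|Z|$ variables of $Z$, or agree on $Z\cup I$.
\end{enumerate}
\end{definition}

For the rest of this section $\phi$ is $\delta$-spread, $N=|Z|$, and
$d=\delta N$. Note that \emph{every model of $\psi$ has a literal on each
variable of $Z\cup I$}. Otherwise two satisfying assignments would differ in
just one variable, belonging to $Z\cup I$, which is impossible since $d>1$.

The plan is to read a model of $\psi$ off every path that leads from $L$ to the
root of a refutation. The distance of the code forces these models to have few
distinct restrictions to $Z$, and they will become the leaves of a
term-resolution proof.

\subsection{Local Refutations}

First we bring the calculi to a common form. A \emph{line} is a set of
$X$-literals and of annotated selector literals $n_C^\alpha$ or
$\bar n_C^\alpha$, where $\dom\alpha\subseteq\var(C)$. A line may contain
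complementary literals.

\begin{definition}\label{def:local}
A \emph{local refutation} is a directed acyclic graph whose nodes carry lines
and whose edges carry annotations, called \emph{labels}. The root carries the
empty line. Each source carries one of the lines
\begin{itemize}
\item $\{\bar n_C^\emptyset\mid C\in\phi\}$, again denoted by $L$;
\item $\{\bar u_C,n_C^\emptyset\}$ for a mixed clause $C$;
\item $\{n_C^\alpha\}$, where $\alpha$ assigns one variable and satisfies $C$.
\end{itemize}
Every other node has either one incoming edge, or a \emph{positive} and a
\emph{negative} incoming edge. In the latter case each of the two premises has a
designated \emph{pivot}. The pivots are, respectively, $x$ and $\bar x$ for some
$x\in X$, or $n_C^\alpha$ and $\bar n_C^\beta$ for some $C$. The following must
hold.
\begin{description}
\item[(L1)] Along an edge with label $\xi$, each literal of the premise other
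than the pivot has a designated \emph{successor} in the conclusion. An
$X$-literal is its own successor. The successor of $n_C^\gamma$ or
$\bar n_C^\gamma$ is the same selector literal, annotated by a blur of
$(\gamma\circ\xi)|_C$.
\item[(L2)] Let the pivots be $n_C^\alpha$ and $\bar n_C^\beta$, and let $\xi$
label the negative edge. For each $y\in\dom\alpha$, either
$\beta(y)=\alpha(y)\ne*$, or $y\notin\dom\beta$ and $\xi(y)=\alpha(y)$.
\item[(L3)] If $n_C^\alpha$ is a pivot and $C$ is pure, then $\alpha$
satisfies~$C$.
\end{description}
\end{definition}

\begin{lemma}\label{lem:local}
Every negation-refutation yields a local refutation on the same graph.
\end{lemma}
\begin{proof}
Consider \LDQ\ first. For a clause $K$, let $a_K(y)$ be $1$ if $K$ contains
$\bar y$ but not $y$, be $0$ if it contains $y$ but not $\bar y$, be $*$ if it
contains both, and be undefined otherwise. The line of $K$ consists of its
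$X$-literals and its selector literals, where a literal on $n_C$ is annotated by
$a_K|_C$. The sources then have the required form.

A reduction gets the empty label. By admissibility, a literal on $y$ can be
reduced only if no selector $n_C$ with $y\in\var(C)$ is present. Hence the line
does not change.

If $K$ is the resolvent of $K_+$ and $K_-$, label the edge from $K_+$ by
$a_{K_-}$ and the edge from $K_-$ by $a_{K_+}$. Since $a_K$ is a blur of both
$a_{K_+}\circ a_{K_-}$ and $a_{K_-}\circ a_{K_+}$, (L1) holds. Suppose that the
pivot is $n_C$ and that $y\in Y\cap\var(C)$ occurs in $K_+$. If $y$ also occurs
in $K_-$, then admissibility forces both premises to have the same single
literal on $y$. If it does not, the negative edge gives $y$ the value
$a_{K_+}(y)$. This is (L2).

For pure $C$, an axiom $\bar l\lor n_C$ cannot be reduced, and it can be
resolved only on $n_C$. By induction, such axioms are the only clauses of the
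refutation that contain $n_C$ positively. This gives (L3).

Now consider IRM-calc. Erase the annotations of $X$-literals, and restrict the
annotation of each literal on $n_C$ to $\var(C)$. Label each edge by the
annotation with which the rule instantiates that premise, and use the empty
label for merging. The pivots are the images of the original pivots. Any other
literal of a premise line is the image of a non-pivot literal. All variables of
$C$ are to the left of $n_C$, so restricting to $\var(C)$ commutes with
instantiation, and (L1) follows. Condition (L2) is the side condition of
resolution, restricted to $\var(C)$. Finally, for pure $C$, induction shows that
a clause containing $n_C$ positively is a unit clause obtained from an axiom by
instantiations. These never overwrite a value, which gives (L3).
\qed
\end{proof}

\subsection{The Words of a Refutation}

Fix a local refutation with $s$ nodes other than sources. It has at most $2s$
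edges. We identify all sources that carry $L$. A \emph{past} of a node $K$ is a
path from $L$ to $K$, and a \emph{future} of $K$ is a path from $K$ to the root.
A \emph{complete path} is a past of the root. Complete paths exist: walk back
from the root, taking the negative edge at each selector pivot. By (L1) this
walk meets no positive selector literal, so it ends in~$L$.

For a path $p$ with labels $\xi_1,\dots,\xi_j$, put
$\out(p)=\xi_1\circ\dots\circ\xi_j$. Thus the first value given to a variable is
the one that counts, and $\out(qr)=\out(q)\circ\out(r)$.

Given a past $q$ and a clause $C$, start at $\bar n_C^\emptyset\in L$ and follow
successors along $q$. If the literal being followed is the pivot for the next
edge $e$, we stop and say that $e$ \emph{closes} $C$. If this never happens, $C$
is \emph{open} on~$q$.

\begin{lemma}\label{lem:close}
Let $C$ be open on a past $q$, let the next edge $e$ close $C$, and let
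$n_C^\alpha$ be the positive pivot of that step. Then $\out(qe)$
extends~$\alpha$.
\end{lemma}
\begin{proof}
Let $\bar n_C^\beta$ be the literal reached at the end of $q$. By (L1) and
induction on $q$, the annotation $\beta$ is a blur of $\out(q)|_C$. Take
$y\in\dom\alpha$ and apply (L2). In the first case $\beta(y)=\alpha(y)$ is
Boolean, so $\out(q)(y)=\alpha(y)$. In the second case $\out(q)$ is undefined on
$y$ and the label of $e$ gives it the value $\alpha(y)$.
\qed
\end{proof}

The root is empty, so a complete path $p$ closes every clause. By
Lemma~\ref{lem:close} and (L3), $\out(p)$ satisfies all pure clauses. Its
Boolean part is therefore a model of $\psi$. Call $w(p)=\out(p)|_Z$ the
\emph{word} of $p$, and let $W$ be the set of words of all complete paths.
Definition~\ref{def:spread} gives the following.
\begin{description}
\item[(W1)] For complete $p$, the annotation $\out(p)$ is defined and Boolean on
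$Z\cup I$.
\item[(W2)] The word $w(p)$ determines $\out(p)|_I$, and hence determines which
mixed clauses $\out(p)$ satisfies.
\item[(W3)] Distinct words of $W$ differ in at least $d$ positions.
\end{description}

We say that a path $a$ \emph{writes} $z\in Z$ after a past $q$ if
$z\in\dom\out(qa)\setminus\dom\out(q)$. When $q$ is not mentioned, it is the
empty path.

\begin{lemma}\label{lem:exchange}
Let $qar$ and $qa'r$ be complete paths. If each of $a$ and $a'$ writes fewer
than $d/2$ variables after $q$, then $w(qar)=w(qa'r)$.
\end{lemma}
\begin{proof}
A variable written by neither $a$ nor $a'$ gets the same value on both paths,
either from $q$ or from $r$. So the words differ in fewer than $d$ positions,
and (W3) applies.
\qed
\end{proof}

\begin{lemma}\label{lem:count}
$|W|\le(2s)^{2/\delta}$. If $\delta\ge4/9$, then $|W|\le16s$.
\end{lemma}
\begin{proof}
For a past $q$, let $W(q)$ be the set of words of complete paths that begin with
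$q$, and let $f(q)$ be the number of variables of $Z$ outside $\dom\out(q)$. If
$f(q)<d$, then $|W(q)|\le1$ by (W3).

Suppose that $f(q)\ge d$. By (W1), every complete path beginning with $q$ can be
written as $qaer$, where $e$ is an edge, $a$ writes fewer than $d/2$ variables
after $q$, and $ae$ writes at least $d/2$. For each edge $e$ that arises in this
way, fix one corresponding path $a_e$ and put $q_e=qa_ee$.
Lemma~\ref{lem:exchange} gives $w(qaer)=w(q_er)$. Hence
\begin{equation}\label{eq:round}
 W(q)\subseteq\bigcup_e W(q_e)
 \qquad\text{and}\qquad
 f(q_e)\le f(q)-d/2,
\end{equation}
where the union has at most $2s$ members.

For the empty path $f=N=d/\delta$. After at most $\lfloor2/\delta\rfloor$
applications of~\eqref{eq:round} we have $f<d$, which proves the first bound.

If $\delta\ge4/9$, apply~\eqref{eq:round} only once. The words of each $W(q_e)$
agree outside at most $N-d/2\le7d/4$ positions. By~\eqref{eq:plotkin} there are
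at most $8$ of them.
\qed
\end{proof}

\subsection{From Words to Term-Resolution}

For $w=w(p)\in W$ define the clause
\[
 B_w=\{\bar u_C\mid C\text{ is mixed and }\out(p)\text{ does not satisfy }C\}.
\]
By (W2) it does not depend on the choice of $p$. We now show that these clauses
are contradictory, and that the local refutation contains a short proof of this.

\begin{lemma}\label{lem:resolution}
The non-tautological clauses $B_w$, $w\in W$, have a propositional resolution
refutation without tautologies that has at most $4s|W|^{3/\delta}$ steps.
\end{lemma}
\begin{proof}
Call a node \emph{idle} if it contains a positive literal $n_C^\alpha$ such that
$\alpha$ allows some $Y$-literal of $C$. The successor of such a literal has the
same property. So a premise of a non-idle node can be idle only if it is the
positive premise of a step on a selector, and the literal that makes it idle is
the pivot.

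For a non-idle node $K$ and a future $r$ of $K$, let $R(K,r)$ be the clause
consisting of
\begin{enumerate}
\item[(a)] the $X$-literals of $K$;
\item[(b)] $u_C$, for each mixed $C$ such that $K$ has a positive literal
on~$n_C$;
\item[(c)] $\bar u_C$, for each mixed $C$ such that, for some past $q$ of $K$,
the clause $C$ is open on $q$ and $\out(qr)$ does not satisfy~$C$.
\end{enumerate}
The root is not idle and its clause is empty. By induction on $K$, we derive a
subclause of every non-tautological $R(K,r)$, using at most one new resolution
step for it.

\smallskip\noindent\emph{Sources.}
We have $R(L,r)=B_{w(r)}$. A source $\{\bar u_C,n_C^\emptyset\}$ gives a
tautology. The remaining sources are idle.

\smallskip\noindent\emph{Inferences.}
Let $R=R(K,r)$ be non-tautological, and let $e$ be an edge into $K$ from a
non-idle premise $K'$. We compare $R(K',er)$ with $R$. By (L1), the literals
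contributed under (a) and (b) by non-pivot literals of $K'$ belong to $R$. A
literal contributed under (c) by a past $q$ belongs to $R$ unless $e$ closes the
clause in question, because $qe$ is a past of $K$ and the complete path $qer$
stays the same. Thus only the pivot can contribute a literal outside $R$. There
are four cases.
\begin{enumerate}
\item $K$ has a single premise $K'$. Then $R(K',er)\subseteq R$.
\item The pivots are $x$ and $\bar x$. Both premises are non-idle, and their
clauses are contained in $R\cup\{x\}$ and $R\cup\{\bar x\}$, respectively.
\item The pivots are on $n_C$ and the positive premise is not idle. Then $C$ is
mixed by (L3). The clauses of the premises are contained in $R\cup\{u_C\}$ and
$R\cup\{\bar u_C\}$, respectively.
\item The pivots are on $n_C$ and the positive premise is idle. Then its pivot
$n_C^\alpha$ allows some $l\in C$. We claim that $R(K',er)\subseteq R$ for the
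negative premise $K'$. If $C$ is pure, the pivot contributes nothing. Let $C$ be
mixed, and let $q$ be a past of $K'$ after which $e$ closes $C$. By
Lemma~\ref{lem:close}, $\out(qer)$ allows $l$. Since $\var(l)\in I$, it
satisfies $l$ by (W1). So $q$ does not contribute $\bar u_C$.
\end{enumerate}
In cases 1 and 4 we reuse a clause that was already derived. In cases 2 and 3 we
have clauses $R_1\subseteq R\cup\{u\}$ and $R_2\subseteq R\cup\{\bar u\}$ for
some literal $u$. If $R$ contains $u$ or $\bar u$, then it contains $R_1$ or
$R_2$. Otherwise neither $R_1$ nor $R_2$ is a tautology, so subclauses of both
have been derived. One of these subclauses, or else their resolvent, is
contained in~$R$.

\smallskip\noindent\emph{Size.}
A node can have exponentially many futures, but we show that they give few
distinct clauses. Choose $h=\lceil(2/\delta)\ln|W|\rceil$ variables of $Z$
independently and uniformly at random. By (W3), two distinct words agree on all
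of them with probability at most $(1-\delta)^h\le|W|^{-2}$. Hence there is a set
$H\subseteq Z$ with $|H|\le h$ on which the words of $W$ are pairwise distinct.

For a fixed past $q$, the restriction $\out(r)|_H$ determines $\out(qr)|_H$. The
latter determines $w(qr)$ and so, by (W2), the mixed clauses satisfied by
$\out(qr)$. Consequently $R(K,r)$ depends only on $K$ and $\out(r)|_H$. Each
variable of $H$ has the value $0$, $1$ or $*$, or is unassigned. So each of the
$s$ inferences gives at most $4^h\le4|W|^{3/\delta}$ distinct clauses.
\qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Phi=P.\,\phi$ be a true QCNF whose matrix is $\delta$-spread, and suppose
that $\Phi$ has a negation-refutation of size $s$. Put $\lambda=16s$ if
$\delta\ge4/9$, and $\lambda=(2s)^{2/\delta}$ otherwise.
\begin{enumerate}
\item The formula $\forall X\exists Y.\,\phi$ has a term-resolution proof with
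at most $\lambda$ leaves and of size at most $4s\lambda^{3/\delta}+\lambda|Y|$.
\item If all models of $\phi$ have at least $k$ universal literals, then
$s\ge2^{\delta k/2-1}$. If in addition $\delta\ge4/9$, then $s\ge2^{k-4}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Pass to a local refutation by Lemma~\ref{lem:local}. For each non-tautological
$B_w$, choose a complete path $p$ with word $w$. Let $M_w$ consist of the
$Y$-literals satisfied by $\out(p)$ and the complements of the literals of
$B_w$. This term is a model of $\phi$: each pure clause is satisfied by
$\out(p)$, and each mixed clause $C$ is satisfied by $\out(p)$ or has
$u_C\in M_w$.

Under the prefix $\forall X\exists Y$, at most $|Y|$ reductions turn $M_w$ into
the negation of $B_w$. Negating every clause of the refutation from
Lemma~\ref{lem:resolution} completes a term-resolution proof. It has at most
$|W|$ leaves, and Lemma~\ref{lem:count} gives part~1.

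By Theorem~\ref{thm:janota}(1), under the hypothesis of part~2 this proof has at
least $2^k$ leaves. Therefore
\begin{equation}\label{eq:words}
 |W|\ge2^k,
\end{equation}
and part~2 follows from Lemma~\ref{lem:count}.
\qed
\end{proof}

\begin{corollary}\label{cor:equivalence}
Fix $\delta>0$. For true formulas $\Phi=\forall X\exists Y.\,\phi$ with a
$\delta$-spread matrix, the following quantities are bounded by polynomials in
each other and in $|\Phi|$: the least size of a term-resolution proof of $\Phi$,
and the least sizes of refutations of $\Neg(\Phi)$ in Q-resolution, in \LDQ\ for
admissible $D$, and in IRM-calc.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:janota}(2) leads from term-resolution to Q-resolution, which is
simulated by the other two calculi. Theorem~\ref{thm:main}(1) leads back.
\qed
\end{proof}

\section{Where the Remedy Fails}\label{sec:applications}

This section shows that spread matrices are easy to come by. The tool is a small
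circuit that computes a code. As in~\cite{Jan17}, circuits consist of $\nand$
gates, and a gate $g=\nand(a,b)$ is described by the clauses
\begin{equation}\label{eq:gate}
 \bar a\lor\bar b\lor\bar g,\qquad a\lor g,\qquad b\lor g .
\end{equation}
We permit $a=b$, in which case there are two clauses.

Spielman~\cite{Spi96} constructs binary codes of constant rate and constant
relative distance that are encoded by circuits of linear size. By fixing surplus
inputs we may assume that there is such a code for every message length. We
raise the distance by the standard method of taking random parities
(cf.~\cite{NN93}).

\begin{lemma}\label{lem:code}
For every $m\ge1$ there is a circuit $E_m$ with $m$ inputs and $O(m)$ gates,
$N=800m$ of which are outputs, such that distinct inputs give outputs that
differ in at least $4N/9$ positions.
\end{lemma}
\begin{proof}
Let $\delta_0\le1/2$ be a positive lower bound on the relative distance of
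Spielman's codes. Fix an odd constant $c\ge3$ with $(1-2\delta_0)^c\le1/20$.
Each output of $E_m$ is the parity of $c$ positions of the codeword, chosen
independently and uniformly at random, and is computed by $O(1)$ gates of its
own.

If two codewords have relative distance $\rho\ge\delta_0$, an output
distinguishes them with probability $(1-(1-2\rho)^c)/2\ge0.475$. Since
$0.475-4/9>0.03$, Hoeffding's inequality shows that fewer than $4N/9$ outputs do
so with probability at most $\exp(-2\cdot0.03^2N)=e^{-1.44m}<4^{-m}$. There are
fewer than $4^m$ pairs of inputs, so some choice works for all of them.
\qed
\end{proof}

\subsection{Every Formula Has a Spread Form}

The construction combines the usual dual-rail encoding with
Lemma~\ref{lem:code}.

\begin{definition}\label{def:star}
Let $\Phi=P.\,\phi$ have $v$ variables, and introduce a fresh variable $p_l$ for
each of the $2v$ literals $l$. The matrix $\phi^\sharp$ consists of the clauses
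\[
 \bar p_l\lor l\quad\text{for each literal }l,
 \qquad\qquad
 \bigvee_{l\in C}p_l\quad\text{for each }C\in\phi,
\]
together with the gate clauses of $E_{2v}$ on the inputs $p_l$. The formula
$\Phi^\sharp$ has this matrix, and its prefix is $P$ followed by all the new
variables, quantified existentially.
\end{definition}

\begin{proposition}\label{prop:star}
The formula $\Phi^\sharp$ has length $O(|\Phi|)$ and the following properties.
\begin{enumerate}
\item Its matrix is $4/9$-spread, and every variable occurs in both polarities.
\item The least number of universal literals in a model is the same for $\phi$
and~$\phi^\sharp$.
\item A term-resolution proof of $\Phi$ with size $t$ and $\mu$ leaves yields
one of $\Phi^\sharp$ with size $t+O(\mu|\Phi|)$ and $\mu$ leaves. A
term-resolution proof of $\Phi^\sharp$ yields one of $\Phi$ that is no larger
and has no more leaves.
\end{enumerate}
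\end{proposition}
\begin{proof}
The mixed clauses are $\bar p_u\lor u$ for the $X$-literals $u$. Let $Z$ be the
set of output gates. If two assignments satisfying the pure clauses differ on
some $p_l$, they differ on at least $4|Z|/9$ outputs. Otherwise they agree on
all new variables, and these include $Z\cup I$. Each $p_l$ feeds some gate
because $E_{2v}$ is injective, so the claim about polarities follows
from~\eqref{eq:gate} and the clauses $\bar p_l\lor l$.

A model $M$ of $\phi$ extends to a model of $\phi^\sharp$: set $p_l$ to true
exactly for $l\in M$, and evaluate the gates. Conversely, a model of
$\phi^\sharp$ contains, for each $C\in\phi$, some $p_l$ with $l\in C$. It then
contains $l$, as it meets $\bar p_l\lor l$. So deleting the new variables leaves
a model of $\phi$. Neither operation changes the universal literals, which
proves part~2.

For part~3, extend each leaf of a proof of $\Phi$ as above, and reduce the new
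literals at once. In the other direction, delete the new variables from all
terms. They are existential, so they are never pivots and never block a
reduction.
\qed
\end{proof}

After this re-encoding, the hypothesis of Theorem~\ref{thm:janota}(1) is all
that is needed.

\begin{corollary}\label{cor:star}
Let $\Phi$ be any true QCNF. If all models of its matrix have at least $k$
universal literals, then every negation-refutation of $\Phi^\sharp$ has size at
least $2^{k-4}$. If $\Phi$ has the prefix $\forall X\exists Y$, then the least
size of a negation-refutation of $\Phi^\sharp$ and the least size of a
term-resolution proof of $\Phi$ are bounded by polynomials in each other and
in~$|\Phi|$.
\end{corollary}
\begin{proof}
Combine Proposition~\ref{prop:star} with Theorem~\ref{thm:main}(2) and
Corollary~\ref{cor:equivalence}.
\qed
\end{proof}

\subsection{Variable Definitions}\label{sec:definitions}

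For a circuit $G$ with inputs $x_1,\dots,x_k$ and gates $g_1,\dots,g_m$, let
$\Def(G)$ be the formula with the prefix
$\forall x_1\dots x_k\exists g_1\dots g_m$ and the clauses~\eqref{eq:gate} for
all gates. It states that the circuit can be evaluated on every input, so it is
true. The question of~\cite{Jan17} is whether Q-resolution refutes the negations
of such formulas in linear size.

Let $G_k$ consist of the gates $y_i=\nand(x_i,x_i)$ for $i=1,\dots,k$, followed
by the circuit $E_k$ on the inputs $y_1,\dots,y_k$. It has $O(k)$ gates.

\begin{theorem}\label{thm:definitions}
The following hold for every order of the gates of $G_k$ in the prefix and every
placement of the selectors.
\begin{enumerate}
\item Every refutation of $\Neg(\Def(G_k))$ in IRM-calc has size at least
$2^{k-4}$.
\item The least size of a refutation of $\Neg(\Def(G_k))$ is $\Theta(k2^k)$ in
Q-resolution, and also in \LDQ\ for every admissible~$D$.
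\end{enumerate}
In contrast, if the order is topological and the selectors are leftmost, there
is a QU-resolution refutation of size $O(k)$.
\end{theorem}
\begin{proof}
The mixed clauses are $\bar x_i\lor\bar y_i$ and $x_i\lor y_i$, and the pure
clauses describe $E_k$. With $Z$ the set of outputs, the matrix is $4/9$-spread
by Lemma~\ref{lem:code}. A literal on $y_i$ meets only one of the two mixed
clauses for $i$, so every model has a literal on each $x_i$. Part~1 now follows
from Theorem~\ref{thm:main}.

\smallskip\noindent\emph{Upper bound in part 2.}
Fix an input and evaluate the circuit. Choose a true literal $l$ in each clause
$C$, and resolve $L$ with all the corresponding axioms $\bar l\lor n_C$. Then
reduce the gate literals. In $O(k)$ steps this gives a clause over $X$ that is
false on the chosen input. The clauses for all $2^k$ inputs are refuted by fewer
than $2^k$ further resolution steps.

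\smallskip\noindent\emph{Lower bound in part 2.}
Take an \LDQ\ refutation of size $s$ and its local refutation. We introduce a
second labelling, in which an edge writes at most one variable. If the positive
premise of a step is an axiom $\bar l\lor n_C$ with $C$ pure, label the negative
edge by the one-variable annotation that satisfies $l$. Give all other edges the
empty label. Let $\out'$ be the resulting output of a path.

We claim that $\out'(p)|_Z=w(p)$ for every complete path $p$. Let $C$ be pure,
and let $e$ be the edge of $p$ that closes $C$. As shown in the proof of
Lemma~\ref{lem:local}, the positive premise of this step is an axiom
$\bar l\lor n_C$. By Lemma~\ref{lem:close}, $\out(p)$ satisfies $l$. All clauses
on $p$ before $e$ contain $\bar n_C$, so no literal on $\var(l)$ is reduced
there. If the new label of an earlier edge satisfied $\bar l$, then the literal
$l$ would have entered the clause at that edge and would still be present. The
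resolution with $\bar l\lor n_C$ would then be illegal. Hence $\out'(p)$
satisfies $l$ too. The literals $l$ obtained from all pure clauses form a model
of $\psi$, so they mention all of $Z$. This proves the claim. In particular,
Lemma~\ref{lem:exchange} holds for the new labelling, which we use from now on.

Here $N=800k$ and $d=4N/9$. Call an edge $e$ \emph{critical} for a complete path
$qer$ if $q$ writes fewer than $d/2=2N/9$ variables and $qe$ writes at least
$N/6$. The edge that writes the $t$-th variable is critical whenever
$N/6\le t<2N/9+1$. So every complete path has at least $N/18$ critical edges.

Now fix an edge $e$ and one complete path $q_0er_0$ for which it is critical. If
$e$ is critical for $qer$, then $w(qer)=w(q_0er)$ by Lemma~\ref{lem:exchange}.
All these words agree on the variables written by $q_0e$, hence outside at most
$5N/6=15d/8$ positions. By~\eqref{eq:plotkin} there are at most $16$ of them.
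Counting pairs of a word and a critical edge gives $|W|N/18\le16\cdot2s$.
Together with~\eqref{eq:words} this yields $s\ge N2^k/576>k2^k$.

\smallskip\noindent\emph{QU-resolution.}
We spell out the construction that is illustrated in~\cite{Jan17}. Let $L_i$ be
the part of $L$ that belongs to the first $i$ gates, and let
$g_i=\nand(a,b)$. Resolving $L_i$ with at most three axioms each time, we obtain
\[
 L_{i-1}\lor\bar a\lor\bar b\lor g_i,\qquad
 L_{i-1}\lor a\lor\bar g_i,\qquad
 L_{i-1}\lor b\lor\bar g_i .
\]
All other variables of these clauses are to the left of $g_i$, so $g_i$ can be
reduced. Resolving on $a$ and $b$ then gives $L_{i-1}$. Thus at most $14$ steps
per gate lead from $L$ to the empty clause $L_0$.
\qed
\end{proof}

The same circuits show that the exponent in Theorem~\ref{thm:main}(2) has to
depend on $\delta$. Take $j$ disjoint copies of $G_m$, with the gates ordered
copy by copy and the selectors leftmost. The matrix is $\delta$-spread for
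$\delta=4/(9j)$, and its models have $k=jm$ universal literals. Applying the
upper bound of part~2 to one copy at a time, from the last to the first, gives a
Q-resolution refutation of size $O(jm2^m)=O(k2^{9\delta k/4})$. So the exponent
$\delta k/2$ is optimal up to a constant factor.

\section{Summary, Conclusions, and Future Work}\label{sec:conclusion}

This paper shows that large models are an obstacle for more than
term-resolution. When the matrix is spread with constant distance, they also
force exponential refutations of the negation in long-distance Q-resolution,
with any admissible dependency relation, and in IRM-calc. For spread
$\forall\exists$ formulas the reason is a simulation: a refutation of the
negation can be turned into a term-resolution proof of polynomial size. Since
every QCNF has a spread form, all superpolynomial term-resolution lower bounds
for $\forall\exists$ formulas transfer to these calculi after re-encoding.

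The result on definitions gives a concrete reason to support resolution on
universal variables in solvers, as is done in~\cite{Sli22}. Merging, expansion
and admissible dependency schemes do not replace it, even for the statement that
a linear-size circuit can be evaluated.

Several questions remain. Theorem~\ref{thm:main} produces a proof for the prefix
$\forall X\exists Y$. This suffices for the lower bound under any prefix, but we
do not know whether the original prefix can be kept when the refutation is in
Q-resolution. Our hard circuits are built from codes, by a probabilistic
argument. It would be interesting to determine the complexity of definitions for
circuits that are common in applications, such as multipliers.

\end{document}
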